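# Two Stochastic Binary Signals Buy One Exact Gaussian Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the noisy bisection model in which a learner sets thresholds $\theta$ and observes $\mathrm{sign}(V+z-\theta)$, where $V$ is an unknown real target and $z$ is standard Gaussian noise. Such signals are known to be nearly as useful as the unthresholded signals $V+z$ for estimating $V$. We determine the cost of replacing one by the other in all learning tasks at once. We give an algorithm that produces $n$ independent samples with law exactly $\mathcal N(V,1)$, for every $V$, from $2n+O(\log(2+|V|))$ binary signals in expectation. Every such algorithm needs at least $2n$ signals on almost every run. When the samples must be delivered one at a time, the optimal overhead above $2n$ has order $(n/\log n)^{1/5}$. Hence any sequential procedure for Gaussian data can be run on binary signals without changing the distribution of its output.

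## 1 INTRODUCTION

A learner often cannot measure a quantity, and can only compare it with a level of her choosing. A seller sees whether a price was accepted, and a sensor reports whether a voltage exceeded a reference. In the model of Chakraborty, Das and Magdon-Ismail [2011], the comparison is made after Gaussian noise has been added to the target. The answers therefore become coin flips as the threshold nears the target. Those authors replace the intractable posterior by a Gaussian and compare their learner with a Kalman filter that sees the unthresholded signals. They conclude that thresholding loses little.

Other work studies this model one criterion at a time. For mean squared error, the asymptotic cost of adaptive thresholding is a factor $\pi/2$ [Kipnis and Duchi, 2022]. Kim, Ahn and Min [2025] find the error exponent to leading order as the tolerance shrinks. Gaussian approximate filters for censored data are analyzed by Ribeiro et al. [2006] and Chen and Ryzhov [2020]. None of these results lets an arbitrary algorithm for Gaussian data run on binary signals with its guarantees intact.

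For that, one experiment must *simulate* the other [Blackwell, 1953]. Exact simulation from coins of unknown bias is the subject of Bernoulli factories [Keane and O'Brien, 1994, Nacu and Peres, 2005]. Lou, Bresler and Pananjady [2024] give approximate reductions between location models. For two hypotheses and large fixed samples, comparisons of experiments are governed by Rényi divergences [Mu et al., 2021]. Under sequential sampling the relevant quantities are Kullback–Leibler (KL) divergences [Morris and Strack, 2019, Li and Liu, 2026]. Our target ranges over the whole real line, and we seek the cost beyond its leading term.

**Contributions** We determine the number of binary signals needed to simulate $n$ unthresholded signals exactly.

- If all $n$ are delivered together, the cost is $2n+O(1)$ for each fixed $V$. The lower bound of $2n$ holds on almost every run (Theorems 1 and 2).
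- If they are delivered one at a time, the optimal overhead is $\Theta((n/\log n)^{1/5})$ (Theorems 1 and 3).

It follows that every prior, loss, stopping rule and confidence level transfers from Gaussian to binary signals at a factor of two. In particular, a learner can keep a Gaussian belief that is exactly correct. The results count signals. We do not claim computational efficiency, and we do not optimize constants.

## 2 THE LEARNING PROBLEM

The target $V\in\mathbb R$ is arbitrary. At step $i$ the learner *queries* a threshold $\theta_i$ and receives
$$x_i=\mathrm{sign}(V+z_i-\theta_i).$$
The $z_i$ are independent $\mathcal N(0,1)$ variables, and $\mathrm{sign}(0)=+1$. Thresholds may depend on past answers and private randomness. The second argument of $\mathcal N$ is a variance, and $\varphi_s$ is the density of $\mathcal N(0,s)$.

**Simulators.** A *batch simulator* stops almost surely, after $N$ queries, and outputs $n$ independent $\mathcal N(V,1)$ variables, whatever $V$ is. It suffices to output their mean, because the deviations from the mean are independent of it and have a known law. A *stream simulator* outputs an infinite independent $\mathcal N(V,1)$ sequence. Its $j$th term is output after $N_j<\infty$ queries.

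**Notation.** Let $\Phi$ be the standard normal CDF and $\ell=\ln\Phi$. When the target is $w$, write $d_i=w-\theta_i$. The conditional mean of $x_i$ is $p_i=2\Phi(d_i)-1$. After $T$ queries, let $N_+$ and $N_-$ count the answers of each sign, and put
$$S_T=N_+-N_-,\qquad Q_T=\sum_{i\le T}d_i^2,\qquad \Lambda_T(u)=\sum_{i\le T}\ell\big(x_i(u-\theta_i)\big).$$
Thus $\Lambda_T$ is the log-likelihood. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 The Gaussian Likelihood

With $\kappa=\sqrt{2/\pi}$, we have [Sampford, 1953]
$$\ell'(0)=\kappa,\quad \ell''(0)=-\kappa^2,\quad -1<\ell''<0,\quad 0<\ell'(v)\le1+|v|. \tag{1}$$
Define $\psi$ by
$$\ell(v)+\ell(-v)=-2\ln2-v^2/2-\psi(v). \tag{2}$$
A planar standard Gaussian falls outside the square $[-|v|,|v|]^2$ with probability $4\Phi(v)\Phi(-v)$, and outside the inscribed disc with probability $e^{-v^2/2}$. So $\psi(v)>0$ for $v\ne0$ [Chu, 1955]. The Mills bound $\Phi(-|v|)\le\varphi_1(v)/|v|$ gives $\psi(v)\ge\ln|v|-1$.

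### 2.2 Our Algorithm: Draft and Repair

A query at the target has Fisher information $2/\pi$. So about $\pi n/2$ queries give a very accurate *draft* of $n$ Gaussian signals. The draft has the wrong tails, because only positive answers are evidence against a target far to the left, and only negative answers against one far to the right. Correct tails need $n$ answers of each sign.

The algorithm therefore steers the two counts together and releases the draft when the likelihood has Gaussian tails. On rare occasions it aborts, and runs an expensive repair that supplies exactly the missing probability.

### 2.3 Lower Bounds

**Theorem 1.** *Fix any $V$.*

*(a) Every batch simulator for $n$ signals almost surely receives at least $n$ answers of each sign. In particular, $N\ge2n$.*

*(b) Every stream simulator satisfies, for all $n$ larger than an absolute constant,*
$$\max_{j\le n}\big(\mathbb E_V[N_j]-2j\big)\ge c\,(n/\ln n)^{1/5}.$$

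**Proof of (a).** Let $Y$ be the mean of the outputs. Let $E$ be the event that $N_+\le n-1$ and that $N$, $|Y|$ and all $|\theta_i|$ are at most $K$. For $u<-K$, comparing likelihoods gives
$$\Pr\nolimits_V[E]\;2^{-K}\,\Phi(u-K)^{n-1}\le\Pr\nolimits_u[E]\le\Phi\big(\sqrt n\,(u+K)\big).$$
Letting $u\to-\infty$ forces $\Pr_V[E]=0$. Now let $K\to\infty$. Negative answers are symmetric. ∎

**Proof of (b).** Call the maximum $H$. We may assume $H\le c\sqrt n$ for a small constant $c$.

*The counts stay balanced.* By (a), $|S_{N_j}|\le N_j-2j$. For $T\le2n$, taking $j=\lfloor T/2\rfloor$ gives $|S_T|\le2(N_j-2j)+1$. Hence $\mathbb E|S_T|\le2H+1$.

*Balance requires biased queries.* Cut the first $2n$ queries into windows of length $\lceil K(H+1)^2\rceil$. With probability at least $1/2$, the answers in a given window sum to at most $8H+4$ in absolute value. For fair coins this probability is at most $1/100$, if $K$ is a large constant. So the KL divergence of the window from fair coins is at least $\frac12\ln100-\ln2>1$. By the chain rule, it is at most the expected sum of $p_i^2$ over the window. Therefore
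$$\mathbb E\sum_{i\le2n}p_i^2\ge cn/(H+1)^2. \tag{3}$$

*Biased queries say less about distant targets.* Fix $v\ge1$. Let $k(d)$ be the sum of the KL divergences from an answer at offset $d$ to answers at offsets $d+v$ and $d-v$. Then
$$k(d)=\Phi(d)D(d)+\Phi(-d)D(-d),\qquad D(d)=2\ell(d)-\ell(d+v)-\ell(d-v).$$
Write $\ell(x)=-x_-^2/2-e(x)$, where $x_-=\max(-x,0)$ and $0\le e(x)\le C+\ln(1+x_-)$. Since $\Phi(d)\ln(1+d_-)$ is bounded, the terms in $e$ contribute at most $C\ln(2+v)$ to $k(d)$.

By symmetry take $d\ge0$. Put $p=2\Phi(d)-1$ and $a=\max(v-d,0)^2/2$. The quadratic terms contribute
$$\Phi(d)\,a+\Phi(-d)(v^2-a)=v^2/2-p\,(v^2/2-a).$$
Since $v^2/2-a\ge v\min(d,v)/2\ge vp/2$, we get
$$k(d)\le v^2/2-vp^2/2+C\ln(2+v).$$

For the first $n$ outputs, the divergences from target $V$ to targets $V\pm v$ sum to $nv^2$. Data processing and the chain rule give
$$nv^2\le\mathbb E\sum_{i\le N_n}k(d_i)\le(2n+H)\Big(\frac{v^2}2+C\ln(2+v)\Big)-\frac v2\,\mathbb E\sum_{i\le2n}p_i^2 .$$
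Take $v=\sqrt{n\ln n/(H+1)}$. Then $\mathbb E\sum_{i\le 2n} p_i^2\le C\sqrt{(H+1)n\ln n}$. With (3), this gives $(H+1)^5\ge cn/\ln n$. ∎

## 3 THE ALGORITHM

Fix a large $n$, and put $L=\ln n$ and $\eta=n^{-5}$. The algorithm is given a *center* $\mu$, which is a guess at $V$, and a set $\mathcal J\subseteq\{1,\dots,n\}$. For each $j\in\mathcal J$ in turn, it must output the mean of the first $j$ simulated signals.

**Dither.** Draw $\xi\sim\mathcal N(0,n^{-2})$. Subtract it from every threshold used by the draft, and make no other use of it. The draft then faces the target $W=V+\xi$, and we describe its thresholds in those coordinates.

Given $W$, let $M(t)$ be the Gaussian process with mean $W$ and covariance $1/\max(s,t)$. This is the running mean of a Brownian motion with drift $W$. Set
$$t_j=\frac{j}{1-j/n^2}\in[j,j+2].$$
Then $1/t_j+n^{-2}=1/j$. So, after averaging over $\xi$, the values $M(t_j)$ have the joint law of the running means of independent $\mathcal N(V,1)$ variables. It therefore suffices to simulate them exactly for every value of $W$.

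Let $\pi_j^u$ be the density of $(M(t_i))_{i\in\mathcal J,\,i\le j}$ when $W=u$. By sufficiency of the last coordinate,
$$\pi_j^u(y)=\pi_j^{y_j}(y)\,e^{-t_j(u-y_j)^2/2}. \tag{4}$$

**Draft.** A *draft procedure* makes at most $4n$ queries, all within $n$ of $\mu$. For each $j\in\mathcal J$ it proposes a value $M_j$ after $\tau_j$ queries. The $\tau_j$ are nondecreasing stopping times, and the proposals have a joint density. Section 4 gives one draft procedure for batches and one for streams.

**Test.** Put $R_j=C_1\sqrt{L/t_j}$, with $C_1$ from Lemma 2 below. The proposal $M_j$ *passes* if
$$\Lambda_{\tau_j}(u)\le\Lambda_{\tau_j}(M_j)-t_j(u-M_j)^2/2\quad\text{whenever }|u-M_j|\ge R_j. \tag{5}$$
Let $g_j^u$ be the density of the proposals up to $j$, restricted to the event that $M_j$ passes, when $W=u$. We use the version
$$g_j^u(y)=f_j(y)\;\mathbb E_\mu\big[e^{\Lambda_{\tau_j}(u)-\Lambda_{\tau_j}(\mu)}\,\mathbf 1\{\text{pass}\}\,\big|\,\text{proposals}=y\big], \tag{6}$$
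where $f_j$ is the density of the proposals at target $\mu$.

---

**Algorithm 1** The Simulation Algorithm

1. Draw $\xi$. With probability $\eta/(1+\eta)$, abort at once.
2. For each $j\in\mathcal J$, run the draft until it proposes $M_j$, and let $y$ be the proposals so far. If $M_j$ passes and $\sup_u g_j^u(y)/\pi_j^u(y)\le1+\eta$, output $M_j$. Otherwise abort.
3. On aborting, run Reveal. Then use Repair for all remaining outputs.

---

**Reveal.** This step draws a fresh copy of $W$ from its conditional law given the draft's history. Let $\Lambda$ be the log-likelihood of the draft's answers so far, and put $s=n^{-2}$. Repeat the following until a value is accepted.

1. Obtain independent $U,U'\sim\mathcal N(V,s)$ from a batch simulator for $n^2$ signals.
2. Solve $m=U+s\Lambda'(m)$, and set $W'=U'+s\Lambda'(m)$.
3. Accept $W'$ with probability $\exp\big(\Lambda(W')-\Lambda(m)-\Lambda'(m)(W'-m)\big)$.

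Concavity of $\Lambda$ makes $m$ unique and the probability at most $1$. Tangent envelopes of this kind are standard [Gilks and Wild, 1992, Lee et al., 2021]. Here they are used with a Gaussian whose mean is unknown.

**Repair.** Let $q_j^u$ be the density of the outputs up to $j$, restricted to the event of no abort through stage $j$, when $W=u$. Steps 1 and 2 of Algorithm 1 ensure that
$$r_j^u:=\pi_j^u-q_j^u\ge0 .$$
Given the earlier outputs $y_{<j}$, Repair draws $y_j$ with density proportional to $r_j^{W'}(y_{<j},\cdot)$. Splitting a law into a minorant and a residual in this way goes back at least to Nummelin [1978].

## 4 ANALYSIS

**Theorem 2.** *For every $n$ there is a batch simulator for $n$ signals such that, for all $V$,*
$$\mathbb E_V[N]\le2n+C\ln(2+|V|).$$

**Theorem 3.** *There is a stream simulator such that, for all $V$ and $n\ge2$,*
$$\mathbb E_V[N_n]\le2n+C(n/\ln n)^{1/5}+C\ln(2+|V|).$$
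*Moreover, $N_n\le2n+n^{1/4}+Z$ for all $n$ simultaneously, where $Z$ is a random variable with $\mathbb E_V[Z]\le C\ln(2+|V|)$.*

The proofs use five lemmas. Throughout, $n$ exceeds an absolute constant $n_0$, which is fixed after all other constants.

**Lemma 1 (exactness).** *Suppose that the calls made by Reveal return exact samples. Then Algorithm 1 is exact for every $V$, every $\mu$ and every draft procedure. Given an abort, Reveal makes at most $4$ calls in expectation.*

**Proof.** Given $U$, the density of $W'$ is proportional to $\varphi_s(w-V)e^{\Lambda'(m)w}$. So an accepted value has density proportional to $\varphi_s(w-V)e^{\Lambda(w)}$. This is the conditional density of $W$ given the history of the draft, which does not include $\xi$. Hence the outputs have the same law as if Repair used $W$ itself.

Now fix $W=u$, and suppose inductively that the outputs before $j$ have the correct density $\int\pi_j^u\,dy_j$. The runs that survive stage $j$ account for $\int q_j^u\,dy_j$ of this density. The other runs account for $\int r_j^u\,dy_j$. After stage $j$ the density is therefore $q_j^u+r_j^u=\pi_j^u$.

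Finally, $W'-m=U'-U$ and $\Lambda''\ge-4n$. So each trial succeeds with probability at least $\mathbb E\,e^{-2n(U'-U)^2}=(1+8/n)^{-1/2}\ge1/2$. ∎

The next lemma says when the test is passed.

**Lemma 2 (tails).** *There are absolute constants $C_0$ and $C_1\ge5$ with the following property. Make at most $4n$ adaptive queries to a target $w$. Outside an event of probability $n^{-8}$, the following holds for all $T$ and all $t\in[n^{1/6},2n]$. If*
$$T\le3t,\quad |S_T|\le\sqrt t,\quad Q_T\le t^{2/3},\quad \min(N_+,N_-)\ge t+C_0\Big(1+\frac{Q_T^2}{tL}\Big),$$
*then $\Lambda_T(u)-\Lambda_T(y)\le-t(u-y)^2/2$ whenever $|y-w|\le5\sqrt{L/t}$ and $|u-y|\ge C_1\sqrt{L/t}$.*

**Proof.** Translate so that $w=0$, and drop the subscript $T$. Put $G=Q+\sqrt{tL}$ and $\epsilon_i=x_i-p_i$.

*Martingale bounds.* For predictable $a_i$ and real $\lambda$, Hoeffding's lemma shows that $\exp(\lambda\sum a_i\epsilon_i-\lambda^2\sum a_i^2/2)$ is a supermartingale. We use this three times:

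- with $a_i=1$ and $\lambda=\pm\sqrt{L/T}$;
- with $a_i=d_i$ and $\lambda=\pm1$;
- with $a_i=\frac12(\ell'(d_i)+\ell'(-d_i))\le1+|d_i|$ and $\lambda=\pm\sqrt{L/T}$. In this case $\sum a_i\epsilon_i=\Lambda'(0)$.

Apply Markov's inequality at level $n^{10}$, with a union bound over $T$. Outside an event of probability $n^{-8}$, the hypotheses then imply
$$\Big|\sum\epsilon_i\Big|+|\Lambda'(0)|\le C\sqrt{tL},\qquad\Big|\sum d_i\epsilon_i\Big|\le Q+10L.$$
We have $|p_i|\le|d_i|$, $|p_i-\kappa d_i|\le d_i^2$ and $\sum p_i=S-\sum\epsilon_i$. So both $\sum x_id_i$ and $\sum d_i$ are $O(G)$. Hence the sum of $d_i$ over the positive answers is $O(G)$, and so is the sum over the negative answers.

*Nearby $u$.* Choose $u_0>0$ with $-\ell''\ge0.62$ on $[-2u_0,2u_0]$. This is possible because $\kappa^2>0.63$. At most $Q/u_0^2=o(t)$ offsets exceed $u_0$ in absolute value, and $T\ge2t$. So $-\Lambda''\ge1.2t$ on $[-u_0,u_0]$. Also $|\Lambda'(y)|\le C\sqrt{tL}$. For $|u|\le u_0$, therefore,
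$$\Lambda(u)-\Lambda(y)\le C\sqrt{tL}\,|u-y|-0.6\,t(u-y)^2 .$$
This gives the claim if $C_1$ is large.

*Distant $u$.* Let $|u|>u_0$ and $K=\min(N_+,N_-)$. By concavity, $\ell(x_iu+x_id_i)\le\ell(x_iu)+x_id_i\,\ell'(x_iu)$. Summing, and using (1) and $\ell<0$, gives
$$\Lambda(u)\le K\big(\ell(u)+\ell(-u)\big)+CG(1+|u|).$$
In the other direction, since $T=2K+|S|$,
$$\Lambda(y)\ge\Lambda(0)-CL\ge-T\ln2+\kappa\sum x_id_i-Q/2-CL\ge-2K\ln2-CG.$$
Put $H=K-t$, so that $H\ge C_0G^2/(2tL)$. By (2),
$$\Lambda(u)-\Lambda(y)+t(u-y)^2/2\le-Hu^2/2-t\psi(u)+CG(1+|u|). \tag{7}$$
If $|u|\le t^{1/4}$, the last term is $O(t^{11/12})$ while $t\psi(u)\ge ct$. If $|u|>t^{1/4}$, then $\psi(u)\ge L/30$, so
$$Hu^2/2+t\psi(u)\ge c\sqrt{HtL}\,|u|\ge c\sqrt{C_0}\,G|u|.$$
In both cases (7) is negative, provided $C_0$ is large. ∎

Fix $A=C_1^2/2+23$. Call a value $w$ of $W$ *good* if $|w-\mu|\le L$ and the following hold for every $j\in\mathcal J$.

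- **(G1)** At every target $u$ with $|u-w|\le2R_j$, the proposals up to $j$ are within total variation $n^{-A}$ of $\pi_j^u$.
- **(G2)** At target $w$, the proposal $M_j$ fails the test with probability at most $n^{-7}$.

**Lemma 3 (aborts).** *If $\min\mathcal J\ge n^{1/6}$ and $w$ is good, then Algorithm 1 aborts with probability at most $2n^{-5}$ given $W=w$.*

**Proof.** Fix $j$. Let $E$ be the set of $y$ with $|y_j-w|\le R_j$ and $\sup_u g_j^u(y)/\pi_j^u(y)>1+\eta$.

By (4), (5) and (6), the ratio at any $u$ with $|u-y_j|\ge R_j$ is at most the ratio at $u=y_j$. So only $|u-y_j|\le R_j$ matters. In this range $\ln g_j^u$ and $\ln\pi_j^u$ are $n^3$-Lipschitz in $u$, by (1) and the bounds on the draft's queries.

Take a grid of mesh $n^{-9}$ in $[w-2R_j,w+2R_j]$, with at most $n^{10}$ points. Each $y\in E$ has a grid point $u$ with
$$|u-y_j|\le R_j+n^{-9},\qquad g_j^u(y)>(1+\eta/2)\,\pi_j^u(y).$$
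By (G1), the second inequality defines a set of $\pi_j^u$-measure at most $2n^{-A}/\eta$. By (4), the first gives $\pi_j^w(y)\le2n^{C_1^2/2}\pi_j^u(y)$. Hence
$$\pi_j^w(E)\le4n^{15+C_1^2/2-A}\le n^{-7}.$$
Add the probability that $|y_j-w|>R_j$, the error in (G1) at $u=w$, and (G2). Stage $j$ then causes an abort with probability $O(n^{-7})$. Sum over $j$ and add $\eta$. ∎

Condition (G1) needs drafts that are accurate to any polynomial order, at a cost below two queries per signal.

**Lemma 4 (local routine).** *Fix $r>\pi/2$ and $a>0$. For all large real $m$ and every $\mu$, some procedure makes at most $rm$ queries, all within $m^{-1/3}$ of $\mu$, and has the following property. Its output has a density, and is within total variation $m^{-a}$ of $\mathcal N(w,1/m)$ at every target with $|w-\mu|\le m^{-1/3}$.*

**Proof.** Implied constants here may depend on $r$ and $a$.

*Step 1: one binomial.* Fix $r_0\in(\pi/2,r)$. Given a small variance $s$, query $\mu$ a total of $k=\lceil r_0/s\rceil$ times, and let $S$ be the sum of the answers. Put $X=\mu+S/(\kappa k)$ and $v=1/(\kappa^2k)<s$. Output $X$ plus independent $\mathcal N(0,s-v)$ noise.

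Let $d=w-\mu$, with $|d|\le1$. We claim that the output density satisfies
$$b_w(y)\le e^{O(k^{-1/2}+kd^4)}\,\varphi_s(y-w)\quad\text{for all }y. \tag{8}$$

Put $\alpha=S/k$. For $|\alpha|<1$, Stirling's bound and the power series of binary entropy give
$$2^{-k}\binom{k}{(k+S)/2}\le2\varphi_k(S)\frac{e^{-k\alpha^4/12}}{\sqrt{1-\alpha^2}}\le2\varphi_k(S)\,e^{6/k-k\alpha^4/24}.$$
For the second inequality, use $(1-\alpha^2)^{-1/2}\le e^{\alpha^2}\le e^{6/k+k\alpha^4/24}$ when $\alpha^2\le1/2$, and $(1-\alpha^2)^{-1/2}\le\sqrt k$ otherwise. The outer inequality also holds when $|\alpha|=1$, because $\ln2>13/24$.

The probability of $S$ is the left side multiplied by
$$\exp\Big(S\big(\kappa d+O(|d|^3)\big)-k\big(\kappa^2d^2/2+O(d^4)\big)\Big).$$
By Young's inequality, $O(k|\alpha||d|^3)\le k\alpha^4/24+O(kd^4)$. Hence
$$\Pr[X=x]\le e^{O(1/k+kd^4)}\,h\,\varphi_v(x-w),$$
where $h=2/(\kappa k)$ is the lattice spacing of $X$.

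The product $\varphi_v(x-w)\varphi_{s-v}(y-x)$ equals $\varphi_s(y-w)$ times a normal density in $x$, with variance of order $1/k$. The Riemann sum of that density at mesh $h$ is at most $1+O(k^{-1/2})$. This proves (8).

*Step 2: correcting the error.* Choose $K>1$ with $r_0K/(K-1)<r$, an integer $J>4a$, and then a large integer $B$. Set
$$\sigma_i=B/(mK^i),\qquad s_i=\sigma_i-\sigma_{i+1},\qquad\gamma=m^{-1/4}.$$
Let $b_u^{(i)}$ be the output law of Step 1 with variance $s_i$. For $0\le i\le J$ and $|u-\mu|\le2m^{-1/3}$, inequality (8) gives
$$\mathcal N(u,s_i)=(1-\gamma)\,b_u^{(i)}+\gamma\,\rho_u^{(i)}$$
for some probability law $\rho_u^{(i)}$. For other $u$, set $\rho_u^{(i)}=\mathcal N(\mu,1)$.

Define *level* $i\le J$ as follows.

- With probability $1-\gamma$, draw $\zeta\sim\mathcal N(0,\sigma_{i+1})$. Apply Step 1 with variance $s_i$ to the target $w+\zeta$, by subtracting $\zeta$ from the threshold.
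- With probability $\gamma$, run level $i+1$ to obtain $U$, and output a sample from $\rho_U^{(i)}$.

Level $J+1$ outputs a sample from $\mathcal N(\mu,1)$.

Let $e_i$ be the total variation distance of level $i$ from $\mathcal N(w,\sigma_i)$. The decomposition above gives $e_i\le\gamma e_{i+1}+\Pr[|\zeta|>m^{-1/3}]$. So $e_0=O(\gamma^{J+1})$.

*Step 3: controlling the cost.* Output the average of $B$ independent runs of level $0$. Its distance from $\mathcal N(w,1/m)$ is $O(\gamma^{J+1})$.

With probability $1-O(\gamma^{J+1})$, at most $J$ runs leave level $0$. In that case the number of queries is at most
$$\frac{r_0K}{K-1}\,m\,(1+JK^J/B)+B,$$
which is below $rm$ if $B$ is large. If the budget or the permitted range of thresholds is about to be exceeded, stop and output a sample from $\mathcal N(\mu,1)$. This adds $O(\gamma^{J+1})$ to the error, and $\gamma^{J+1}=o(m^{-a})$. ∎

The counts are balanced by a version of the up-and-down rule of Dixon and Mood [1948].

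**Lemma 5 (balancing).** *Let $0<\delta\le1$ and $\lambda=\delta/400$. Suppose that $|X|\le10$ and $\mathrm{sign}(S)\,\mathbb E[X]\in[-\delta,-\delta/2]$, where $S$ is fixed. Then*
$$\mathbb E\cosh\big(\lambda(S+X)\big)\le(1-c\delta^2)\cosh(\lambda S)+C\delta^2 .$$

**Proof.** By Hoeffding's lemma, the left side is at most $e^{50\lambda^2}\cosh(\lambda(S+\mathbb E X))$. If $|S|\ge1/\lambda$, then $\ln\cosh$ has slope at least $1/2$ in absolute value on the relevant interval. The bound is then at most
$$e^{50\lambda^2-\lambda\delta/4}\cosh(\lambda S)=e^{-\lambda\delta/8}\cosh(\lambda S).$$
If $|S|<1/\lambda$, the bound is at most $\cosh(\lambda S)+C\delta^2$, and $\cosh(\lambda S)\le\cosh1$. ∎

**Proof of Theorem 2.** We may assume $n\ge n_0$, since surplus signals can be discarded.

*Finding a center.* Query $\pm2^k$ for $k=0,1,\dots$, until $2^k$ answers $-1$ and $-2^k$ answers $+1$. Then bisect $[-2^k,2^k]$ down to a unit interval, trusting every answer. Let $\mu$ be its left endpoint.

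Imagine answers drawn in advance at every integer, once for each of these two searches. Let $D$ be the largest distance from $V$ of an integer with a wrong answer, or $0$ if there is none. Then
$$\Pr[D>z]\le4\sum_{i\ge0}\Phi(-z-i)\le Ce^{-z^2/2}.$$
We have $|\mu-V|\le D+1$, and the searches use $O(\ln(2+|V|+D))$ queries. So $|W-\mu|\le L/2$, except with probability $O(e^{-cL^2})$.

*The draft.* Run Algorithm 1 with $\mathcal J=\{n\}$. Put $t=t_n$ and $T=2\lceil t+2C_0\rceil\le2n+C$. The draft makes exactly $T$ queries, in four phases.

1. Start with the interval of midpoint $\nu=\mu$ and half-width $h=L$. While $h>t^{-1/3}$, query $\nu$ a total of $\lceil L^2\max(1,h^{-2})\rceil$ times. Then move $\nu$ by $h/4$ in the direction of the majority, and replace $h$ by $3h/4$.
2. Apply Lemma 4 with center $\nu$, $m=t$, $r=1.6$ and $a=A+1$. Its output will be the proposal $M_n$.
3. Until $T-\lceil n^{1/3}\rceil$ queries have been made, query $\nu+\delta\,\mathrm{sign}(S)$. Here $\delta=n^{-0.3}$, and $S$ is the sum of all the draft's answers so far.
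4. For the remaining queries, use the threshold $\nu+L\,\mathrm{sign}(S)$.

*Every $w$ with $|w-\mu|\le L/2$ is good.* Consider any target in $[\mu-L,\mu+L]$. A step of phase 1 can lose the target only if it is at least $h/2$ from $\nu$ and the majority is wrong. This has probability at most $e^{-cL^2}$, and there are $O(L)$ steps. Lemma 4 now gives (G1).

For (G2), suppose that phase 1 succeeds at target $w$. It uses $O(L^2n^{2/3})$ queries and contributes $O(L^4)$ to $Q_T$. Adding the other three phases,
$$Q_T\le C\big(L^4+n^{1/3}+n^{0.4}+n^{1/3}L^2\big)\le\sqrt t .$$
In phase 2 we have $|p_i|\le2t^{-1/3}$. By Azuma's inequality, $|S|\le CL^2n^{2/3}$ at the end of that phase, except with probability $n^{-9}$.

Phase 3 lasts at least $0.3n$ steps. Each answer in it has conditional mean $-(\kappa+o(1))\,\delta\,\mathrm{sign}(S)$. By Lemma 5, at the end of the phase,
$$\mathbb E\cosh(\delta S/400)\le\exp\big(C\delta L^2n^{2/3}-c\delta^2n\big)+C\le C.$$
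So $|S|\le n^{1/3}$, except with probability $n^{-9}$.

In phase 4 every answer equals $-\mathrm{sign}(S)$, except with total probability $O(e^{-cL^2})$. Then $S$ reaches $0$ and alternates between $0$ and $-1$. Since $T$ is even, $S_T=0$. Thus $N_+=N_-\ge t+2C_0$, and the hypotheses of Lemma 2 hold. By (G1), $|M_n-w|\le5\sqrt{L/t}$ except with probability $n^{-9}$. This proves (G2).

*The recursion.* By Lemma 3, the abort probability is at most $3n^{-5}$ for every $V$. Reveal calls the same construction with $n^2$ in place of $n$. A call at depth $k$ therefore simulates $n_k=n^{2^k}$ signals.

Suppose first that calls at depth $K$ are answered by an ideal Gaussian oracle. By Lemma 1 and induction, the resulting simulator is exact. Its expected number of calls at depth $k$, for $1\le k\le K$, is at most
$$\prod_{i<k}12\,n_i^{-5}\le n_k^{-2}.$$
The true simulator agrees with this one until a call reaches depth $K$, which has probability at most $n_K^{-2}$. Letting $K\to\infty$ shows that the true simulator stops almost surely and is exact.

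Excluding its own recursive calls, a call at depth $k$ makes at most $2n_k+C\ln(2+|V|)$ queries in expectation. By Wald's identity and monotone convergence,
$$\mathbb E_V[N]\le2n+C\ln(2+|V|)+\sum_{k\ge1}\frac{2n_k+C\ln(2+|V|)}{n_k^2}.$$
The sum is $O(\ln(2+|V|))$. ∎

**Proof of Theorem 3.** Produce the first $n_0$ signals by Theorem 2. For $n=n_0,2n_0,4n_0,\dots$, produce signals $n+1,\dots,2n$ in one *epoch*.

The epoch runs Algorithm 1 with $\mu$ equal to the mean of the first $n$ signals, and with $\mathcal J=\{j_0,\dots,n\}$, where $j_0=\lceil n^{1/6}\rceil$. Reveal uses Theorem 2, translated to the center $\mu$. By Lemma 1 each epoch is exact conditionally on the past, so the stream is exact. Also $|W-\mu|\le n^{-0.4}$, except with probability $O(e^{-n^c})$.

*The draft.* Divide the time axis of $M(t)$ into blocks with right endpoints $b_k=1.01^k\,t_{j_0}$, $k\ge0$. The first block starts at $0$.

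For each block in turn, simulate the Brownian increment divided by the block length $m$. Do this by Lemma 4, with center $\mu$, $r=1.6$ and $a=7(A+1)$. Pad with queries at $\mu$, so that the block uses exactly $\lfloor1.6m\rfloor$ queries. Fill in the path inside each block with an independent Brownian bridge. This defines the proposals $M_j$.

Queries are made in rounds of ten. Nine serve the current block. The tenth is at $\mu+\delta_i\,\mathrm{sign}(S_i)$, where $i$ is the number of queries made before the round and
$$\delta_i=\big(L/\max(i,j_0)\big)^{1/5}.$$
Block $k$ is complete after at most $1.78\,b_k+10$ queries. So $M_j$ is available after $2t_j$ queries.

Let $H_j=C_2(t_j/L)^{1/5}$, for a large absolute constant $C_2$. Propose $M_j$ at the first time $\tau_j$ at which $\min(N_+,N_-)\ge t_j+H_j$, or at time $\lfloor3t_j\rfloor$ if that is earlier.

*Every $w$ with $|w-\mu|\le n^{-0.4}$ is good.* The proposals up to $j$ involve $O(L)$ blocks, with lengths between $0.01\,n^{1/6}$ and $t_j$. Since $n^{-0.4}+2R_j\le t_j^{-1/3}$, Lemma 4 gives (G1).

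At step $i$, a block query has offset $O(\max(i,j_0)^{-1/3})=o(\delta_i)$. So the answers in a round have total conditional mean $-(\kappa+o(1))\,\delta_i\,\mathrm{sign}(S_i)$. The sequence $\delta_i$ is nonincreasing. Lemma 5 and induction over rounds give $\mathbb E\cosh(\delta_iS_i/400)\le C$. Hence, for all $i\le4n$ and $h\ge0$,
$$\Pr[|S_i|>h]\le Ce^{-\delta_ih/400}. \tag{9}$$

If $\tau_j>i=\lceil2t_j+2H_j\rceil+h$, then $|S_i|>h$. Summing (9) over integers $h\ge0$ gives
$$\mathbb E[\tau_j]\le2j+C(n/L)^{1/5}. \tag{10}$$
Also by (9), except with probability $n^{-9}$, we have $|S_i|\le CL/\delta_i$ for all $i\le4n$. On that event the cap $\lfloor3t_j\rfloor$ is never reached, $|S_{\tau_j}|\le\sqrt{t_j}$, and
$$\tau_j\le2j+Cn^{1/5}L^{4/5}\quad\text{for all }j\in\mathcal J. \tag{11}$$

Summing the squared offsets gives $Q_{\tau_j}\le Ct_j^{3/5}L^{2/5}$, with $C$ independent of $C_2$. Thus $Q_{\tau_j}\le t_j^{2/3}$, and
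$$C_0\big(1+Q_{\tau_j}^2/(t_jL)\big)\le H_j$$
once $C_2$ is large. Lemma 2 and (G1) now give (G2).

*The cost.* By Lemma 3, an epoch aborts with probability at most $3n^{-5}$. By Lemma 1 and Theorem 2, an abort costs $O(n^2+\ln(2+|V-\mu|))$ queries in expectation, given $\mu$. Since $V-\mu\sim\mathcal N(0,1/n)$, the Cauchy–Schwarz inequality bounds the expected cost of Reveal in the epoch by $O(n^{-2})$.

The first $j_0$ signals of an epoch are delivered together, which adds at most $2j_0$ to their overhead. Summing (10) over the geometrically growing epochs proves the first claim.

For the second claim, let $Z$ be the sum of:

- the cost of the first batch, plus a large constant;
- all queries made by Reveal;
- $4n$ for each epoch, of length $n$, in which (11) fails.

Then $\mathbb E_V[Z]\le C\ln(2+|V|)$, and summing (11) over epochs gives the claim. ∎

## 5 CONSEQUENCES FOR LEARNING

**Corollary 1.** *Suppose that a learner reads $\tau$ unthresholded signals, where $\tau$ is a stopping time. She can be run on binary signals so that, for every $V$, her observations and decisions have exactly the same joint law. The expected number of queries is at most*
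$$2\,\mathbb E_V[\tau]+\big(\mathbb E_V[\tau]\big)^{1/4}+C\ln(2+|V|).$$

**Proof.** Feed her the stream of Theorem 3. Apply its second bound at $n=\tau$, followed by Jensen's inequality. ∎

With several targets, one stream for each gives the same conclusion with the bounds added. This covers Gaussian best-arm identification, sequential tests and confidence sequences.

For the problem of Chakraborty et al. [2011], a learner with prior $\mathcal N(0,\rho_0^2)$ can run the Kalman filter on the simulated signals. Her Gaussian belief is then the exact posterior given those signals. Her estimate has exactly the law of their unthresholded benchmark, whether or not the prior is correct. It is within $\varepsilon$ of $V$ with probability at least $1-\delta$ after
$$O\Big(1+\frac{|V|}{\varepsilon\rho_0^2}+\frac{\ln(2/\delta)}{\varepsilon^2}+\ln(2+|V|)\Big)$$
queries in expectation. Their corresponding bound for moment matching is exponential in $|V|/\varepsilon$.

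Finally, the two localization steps in the proof of Theorem 2, followed by Lemma 4, achieve any polynomially small total variation error with $(\pi/2+o(1))n$ queries. This matches the constant of Kipnis and Duchi for mean squared error. The gap between $\pi/2$ and $2$ is the cost of reproducing the Gaussian tails exactly.

## References

D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

M. Chakraborty, S. Das and M. Magdon-Ismail. Near-optimal target learning with stochastic binary signals. *UAI*, 2011.

Y. Chen and I. Ryzhov. Consistency analysis of sequential learning under approximate Bayesian inference. *Operations Research*, 2020.

J. Chu. On bounds for the normal integral. *Biometrika*, 1955.

W. Dixon and A. Mood. A method for obtaining and analyzing sensitivity data. *J. Amer. Statist. Assoc.*, 1948.

W. Gilks and P. Wild. Adaptive rejection sampling for Gibbs sampling. *Applied Statistics*, 1992.

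M. Keane and G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

S. Kim, D. Ahn and S. Min. On the optimality of tracking Fisher information in adaptive testing with stochastic binary responses. arXiv:2510.07862, 2025.

A. Kipnis and J. Duchi. Mean estimation from one-bit measurements. *IEEE Trans. Inform. Theory*, 2022.

Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

Z. Li and T. Liu. Ranking experiments under sequential sampling. arXiv:2608.19897, 2026.

M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.

S. Morris and P. Strack. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.

X. Mu, L. Pomatto, P. Strack and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 2021.

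Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.

A. Ribeiro, G. Giannakis and S. Roumeliotis. SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations. *IEEE Trans. Signal Process.*, 2006.

M. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 1953.
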